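# CEP: Minimax-Optimal Combination of Estimation and Prediction for Non-stationary Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a drifting bandit can average recent rewards, or consult a predictor that improves with training. The UEP framework uses both. It assumes drift with exponent $d$ and a predictor with mean squared error $O(1/N)$ after $N$ pulls, yet its regret bound is no better than averaging alone gives. We ask what these two hypotheses are worth together, and determine the minimax regret for $0<d\le1$ up to a universal constant. For a predictor that keeps all its data and $T^{1/(4d+2)}\le K\le T$ arms, the regret is $\Theta(T(K/T)^{2d/(4d+1)})$. This is the predictor-free rate with $d$ replaced by $2d$, and it can be polynomially smaller than either hypothesis allows alone. For fixed $K$ the regret is $\Theta(\sqrt{T\log T})$. Our policy, CEP, attains these rates by capping a window estimate with a current and a stored prediction. We also prove that adapting to an unknown $d$ has a polynomial price, although it costs at most logarithms without a predictor.

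## 1 Introduction

In the multi-armed bandit (MAB) problem, an agent repeatedly selects one of $K$ arms and sees only the reward of that arm. When the means drift, old observations lose their value and every arm must be measured again. For Hölder drift with exponent $d$, this leads to regret $T(K/T)^{d/(2d+1)}$, which is optimal (Suk, 2024).

The UEP paper (Anonymous) adds a second source of information: a learned predictor whose mean squared error (MSE) on an arm is at most $C_p/N$ after $N$ pulls. UEP mixes the prediction with a window average, choosing the weight to minimize MSE. Its stated regret is $O(K^{(3d+2)/(2d+1)}T^{(d+1)/(2d+1)}\sqrt{\log KT})$, which shows no gain from the predictor.

This leaves a basic question open: *can estimation and prediction together achieve a regret rate that neither achieves alone?* We show that they can. A predictor with small MSE may still overrate a few arms at every moment. The estimator has no time to check all $K$ arms before they drift, but it has time to check those few. Our contributions are:

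1) **The minimax rate.** Theorem 1 gives matching bounds in all parameters, with no logarithmic gap. The gain over the better single source can reach order $K^{d/(4d+1)}$.

2) **An optimal policy.** CEP (Capping Estimation with Prediction) is deterministic and needs no exploration assumption.

3) **A limit on adaptation.** Without knowing $d$, no policy can always match even the better of the two sources (Theorem 2).

## 2 Related Work

**Non-stationary MAB:** Restarting on blocks, and lower bounds built from independent blocks, appear in Besbes et al. (2014). Krishnamurthy & Gopalan (2021) use tent-shaped perturbations for Lipschitz drift, and Manegueu et al. (2021) treat Hölder drift. Suk (2024) establishes the minimax Hölder rate and attains it up to logarithms without knowing the exponent. None of these models includes a predictor. Our analysis of the estimator's bonus follows the peeling argument for MOSS (Audibert & Bubeck, 2009).

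**Bandits with Predictions:** Regression-oracle methods turn cumulative squared error $\mathcal E$ on the played arms into regret $\sqrt{KT\mathcal E}$ (Foster & Rakhlin, 2020). With $\mathcal E\approx KC_p\log T$ this gives $K\sqrt{C_pT\log T}$ and makes no use of limited drift. Cesa-Bianchi & Shamir (2018) assume guaranteed error intervals, and Wei et al. (2020) measure the largest error over arms. In our model, accuracy holds only in mean square and must be earned by pulling. Gilardini & Zhang (2026) study forecasting models in drifting bandits empirically.

**Combining Confidence Bounds:** Truncating an index by a second upper bound is an established idea (Zhang & Bareinboim, 2017; Cheung & Lyu, 2024). There the means are fixed and the second bound holds surely or with high probability. Our bounds fail often, and the rate is determined by the cost of discovering these failures. Wei et al. (2020) and Cheung & Lyu (2024) prove impossibility results when the quality of the side information is unknown. In Theorem 2 that quality is known, and only the drift exponent is unknown.

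## 3 Problem Formulation

**Bandit with a predictor:** There are $K\ge2$ arms and $T$ rounds. The means $\mu_{i,t}\in[0,1]$ are fixed in advance. In round $t$ the agent receives predictions $\hat\mu^{\rm pred}_{i,t}$ for all arms, selects $I_t$, and observes $\mu_{I_t,t}$ plus fresh $\mathcal N(0,1)$ noise. The predictor is any randomized function of the past.

Let $e_{i,t}=\hat\mu^{\rm pred}_{i,t}-\mu_{i,t}$. Let $N_{i,t}$ count the pulls of arm $i$ in the $W$ rounds before $t$, where $1\le W\le T$. Thus $W=T$ describes a predictor that benefits from all its data.

We take two hypotheses from the UEP paper. Throughout, $0<d\le1\le C\le T^d$ and $C_p\ge1$.

**Definition 1** (Drift). *The means have drift $(C,d)$ if $|\mu_{i,t}-\mu_{i,s}|\le C\,((t-s)/t)^d$ for all $i$ and $s<t$.*

**Assumption 1** (Predictor accuracy). *Under every policy, $\mathbb E[N_{i,t}e_{i,t}^2]\le C_p$ for all $i,t$.*

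The UEP paper writes $\mathbb E[e_{i,t}^2]\le C_p/N_{i,t}$. Since $N_{i,t}$ is random, we move it inside the expectation. Our upper bound also holds if the original is read conditionally on $N_{i,t}$, while our lower bounds concern the form above. We drop that paper's second assumption, that every arm receives a fixed share of every window, because it forces linear regret whenever one arm is worse by a constant.

**Optimization objective:** An *instance* is a pair of means and a predictor satisfying Definition 1 and Assumption 1. We study
$$\mathcal R^*=\inf_{\text{policy}}\ \sup_{\text{instance}}\ \mathbb E\sum_{t=1}^T\Big(\max_i\mu_{i,t}-\mu_{I_t,t}\Big).$$
The policy knows $K,T,W,C,d,C_p$ and treats the predictor as a black box. The predictor may be tailored to the means, so $\mathcal R^*$ is the best guarantee that the two hypotheses imply. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

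**Our motivation:** Define
$$\delta=(C/T^d)^{\frac1{2d+1}},\qquad k(x)=(x/\delta)^{2+1/d}=Tx^2(x/C)^{1/d},$$
$$\varepsilon_e=K^{\frac d{2d+1}}\delta,\qquad \varepsilon_p=K\sqrt{C_p/W},\qquad \varepsilon_u=\varepsilon_p^{\frac{2d}{4d+1}}\,\delta^{\frac{2d+1}{4d+1}}.$$
Informally, $k(x)$ arms can be measured to accuracy $x$ before they drift by $x$. With evenly spread pulls, Chebyshev's inequality allows about $\varepsilon_p^2/x^2$ arms to be overrated by $x$. The scales satisfy
$$k(\delta)=1,\qquad k(\varepsilon_e)=K,\qquad k(\varepsilon_u)=\varepsilon_p^2/\varepsilon_u^2. \tag{1}$$
So the estimator can check every arm at accuracy $\varepsilon_e$, and every overrated arm at accuracy $\varepsilon_u$. We will prove that the optimal regret per round is of order
$$\varepsilon^*=\begin{cases}\varepsilon_p\sqrt{1+\log(\delta/\varepsilon_p)},&\varepsilon_p\le\delta,\\[2pt] \min\{\varepsilon_u,\varepsilon_e,1\},&\varepsilon_p>\delta.\end{cases}$$

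## 4 Theory

This section states the results and the idea behind each. Appendix A contains the full proofs.

### 4.1 Quantifying the Error of the Score

Put $\varepsilon=\varepsilon^*$, $\eta=\max\{\varepsilon,\delta\}$ and $B=\lceil(C/\eta)^{1/d}\rceil$. Then $\eta=\delta$ if $\varepsilon_p\le\delta$, and $\eta=\varepsilon$ otherwise. For $b=1,\dots,B$, block $b$ consists of the rounds in $(T(b-1)^2/B^2,\ Tb^2/B^2]$. Let $s(t)$ be the first round of the block containing $t$.

If $s<t$ both lie in block $b$, then $(t-s)/t\le2/b\le(2/B)\sqrt{T/t}$. Hence
$$|\mu_{i,t}-\mu_{i,s}|\le D_t:=2\eta\sqrt{T/t}. \tag{2}$$

Let $n_{i,t}$ be the number of earlier pulls of arm $i$ in the current block, and let $\hat\mu^{\rm esti}_{i,t}$ be their average reward. Define
$$U_{i,t}=\hat\mu^{\rm esti}_{i,t}+(\varepsilon n_{i,t}^2)^{-1/3},\qquad P_{i,t}=\hat\mu^{\rm pred}_{i,t}+\frac{C_p}{\varepsilon N_{i,t}},$$
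each equal to $+\infty$ when its count is zero. CEP pulls an arm maximizing
$$\mathrm{SCORE}_{i,t}=\min\{1,\ U_{i,t}+D_t,\ P_{i,s(t)}+D_t,\ P_{i,t}\}. \tag{3}$$

**Lemma 1** (Underestimation). *For all $i,t$, we have $\mathbb E(\mu_{i,t}-\mathrm{SCORE}_{i,t})_+\lesssim\varepsilon$.*

*Proof idea* (Appendix A.1). Each term of (3) has small expected shortfall, and a second moment suffices to show this.

**Lemma 2** (Overestimation). *Let $X_t=\mathrm{SCORE}_{I_t,t}-\mu_{I_t,t}$ and $M(x)=\#\{t:X_t>2D_t+x\}$. For $2\varepsilon\le x\le1$,*
$$\mathbb EM(x)\lesssim\min\Big\{BK\,\varepsilon^{-1/2}x^{-3/2},\ \ \varepsilon_p\sqrt{TB}\,\varepsilon^{-3/4}x^{-5/4}\Big\}.$$

*Proof idea* (Appendix A.2). The stored prediction limits how many arms are overrated in a block. The estimator limits how often each of them is pulled. The two limits multiply.

### 4.2 Regret Bound

**Lemma 3** (Decoy arms). *$\mathcal R^*\gtrsim T\min\{1,\varepsilon_p,\varepsilon_u,\varepsilon_e\}$.*

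*Proof idea* (Appendix A.4). The predictor hides the best arm among as many decoys as Assumption 1 permits.

**Lemma 4** (Decoys at many scales). *There is a universal $r_0$ such that $\mathcal R^*\gtrsim T\varepsilon_p\sqrt{\log(\delta/\varepsilon_p)}$ whenever $\delta/\varepsilon_p\ge r_0$.*

*Proof idea* (Appendix A.5). Rare large errors are followed by more frequent small ones. At each scale the agent either suffers the errors or pays to train them away.

**Theorem 1.** *$\mathcal R^*\asymp T\varepsilon^*$, and CEP attains this rate.*

*Proof.* Appendix A.3 derives the upper bound from Lemmas 1 and 2. If $\varepsilon_p>\delta$, then $\varepsilon_u\le\varepsilon_p$ and Lemma 3 is the lower bound. Otherwise Lemma 3 gives $T\varepsilon_p$, which suffices when $\delta/\varepsilon_p<r_0$. Lemma 4 covers the remaining case. □

**Corollary 1** (Doubled smoothness). *Let $C=C_p=1$, $W=T$ and $K_0=T^{1/(4d+2)}$. Then*
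$$\mathcal R^*\asymp\begin{cases}K\sqrt{T\,(1+\log(K_0/K))},&2\le K\le K_0,\\[2pt] T\,(K/T)^{2d/(4d+1)},&K_0\le K\le T.\end{cases}$$

Theorem 1 also gives the value of each hypothesis alone. Letting $C_p\to\infty$ removes the predictor and leaves $T\min\{\varepsilon_e,1\}$. Taking $C=T^d$ makes Definition 1 vacuous and leaves $T\min\{\varepsilon_p,1\}$, up to the logarithmic factor.

We have $\varepsilon_u<\min\{\varepsilon_p,\varepsilon_e\}$ exactly when $\delta<\varepsilon_p<\sqrt K\varepsilon_e$. The ratio is largest at $\varepsilon_p=\varepsilon_e$, where it equals $K^{d/(4d+1)}$. The condition $\varepsilon_p<\sqrt K\varepsilon_e$ is equivalent to $W/C_p>K/\varepsilon_e^2$. A predictor therefore helps only if its memory is longer than the estimator's optimal window.

### 4.3 Unknown Drift Exponent

**Theorem 2.** *Fix $0<d<1/2$ and $\beta=\min\{\frac1{18},\frac{1-2d}{18d+6}\}$. Let $K=2$, $C=1$, $W=T$ and $C_p=T^{1/3+2\beta}$. For large $T$, every policy has regret at least $T^{2/3+\beta/2}$ on some stationary instance, or regret $\gtrsim T^{2/3+3\beta/2}$ on some instance with drift $(1,d)$.*

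*Proof idea* (Appendix A.6). Before it is trained, the predictor can make rapid drift look like a stationary environment. Training it costs too much if the environment really is stationary.

By Theorem 1, the minimax regret here is $O(T^{2/3})$ for exponent $1$ and $O(T^{2/3+\beta}\sqrt{\log T})$ for exponent $d$. The first rate needs only the estimator, and the second needs only the predictor. Every policy misses one of them by a polynomial factor.

## 5 Our Method

### 5.1 General Algorithm

**Algorithm 1** CEP

1. Compute $\varepsilon$, $\eta$ and the blocks of Section 4.1.
2. **For** $t=1,\dots,T$:
   - Read the predictions and compute $P_{i,t}$ for every arm.
   - If a block starts, store these values and clear the reward averages.
   - Pull an arm maximizing (3), then update its average and the counts.

Apart from the predictor, each round takes $O(K)$ operations.

### 5.2 Key Modules

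**Window-based estimator.** The term $U_{i,t}$ lowers the score of an overrated arm once that arm has been sampled enough.

**Stored prediction.** Assumption 1 allows different arms to be overrated in every round. The term $P_{i,s(t)}$ fixes the list of arms to check for a whole block. Combined with the estimator, it yields the rate $\varepsilon_u$.

**Current prediction.** The term $P_{i,t}$ is needed only when $\varepsilon_p\le\delta$. It follows changes too brief for the estimator to measure.

## 6 Comparison of Rates

This paper reports no experiments. Table 1 compares the guarantees.

| Guarantee | Rate | $K=T^{1/6}$ | $K=T^{1/4}$ | $K=T^{1/2}$ |
|---|---|---|---|---|
| UEP, as stated | $K^{5/3}T^{2/3}$ | 17/18 | 1 | 1 |
| Drift alone (Suk, 2024) | $K^{1/3}T^{2/3}$ | 13/18 | 3/4 | 5/6 |
| Predictor alone | $KT^{1/2}$ | 2/3 | 3/4 | 1 |
| **Both (CEP, optimal)** | $K^{2/5}T^{3/5}$ | **2/3** | **7/10** | **4/5** |

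Table 1: Exponent of $T$ in the regret for $d=C=C_p=1$ and $W=T$, ignoring logarithms and capped at 1.

## 7 Conclusion

A drift condition and a mean-square guarantee on a predictor can together give polynomially smaller regret than either gives alone. CEP obtains the full gain up to a universal constant. Its need for the drift exponent cannot be removed in general. We leave open whether adaptation is possible when $W=T$ and $C_p$ is constant, and what the rate is for $d>1$.

## A Derivation

For each arm and block, draw the noises of its successive pulls in advance, and let $\bar\xi_n$ be the average of the first $n$. This sequence is independent of everything revealed before the block's first pull.

We also use a counting bound. Split the horizon into $\lceil T/W\rceil$ stretches of at most $W$ rounds. The $j$th pull of an arm within a stretch has $N_{i,t}\ge j-1$. Therefore, for every real $h\ge1$,
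$$\#\{t:N_{I_t,t}<h\}\le\lceil T/W\rceil K\lceil h\rceil\le4TKh/W. \tag{4}$$

### A.1 Underestimation (Lemma 1)

For $b>0$ we have $(|e|-b)_+\le e^2/(4b)$. Hence
$$\mathbb E(\mu_{i,t}-P_{i,t})_+\le\frac{\varepsilon\,\mathbb E[N_{i,t}e_{i,t}^2]}{4C_p}\le\frac\varepsilon4 .$$
Applying this at round $s(t)$ and using (2) gives the same bound for the term $P_{i,s(t)}+D_t$.

Again by (2),
$$\mu_{i,t}-U_{i,t}-D_t\le Y:=\sup_{n\ge1}\big(-\bar\xi_n-(\varepsilon n^2)^{-1/3}\big).$$
Fix $x>0$ and put $Q=\varepsilon^{-1/2}x^{-3/2}$, so that $(Q/\varepsilon)^{1/3}=Qx$. If $Y>x$, then for some $j\in\mathbb Z$ and $n\in[2^jQ,2^{j+1}Q)$ we have $-n\bar\xi_n>Qx(2^j+2^{j/3})$. The maximal inequality for Gaussian random walks gives
$$\mathbb P(Y>x)\le\sum_{j\in\mathbb Z}\exp\Big(-\frac{Qx^2(2^j+2^{j/3})^2}{4\cdot2^j}\Big)\le\sum_{j\in\mathbb Z}\exp\Big(-\tfrac14\,2^{|j|/3}\sqrt{x/\varepsilon}\Big).$$
Integrating over $x$ yields $\mathbb EY_+\le32\varepsilon\sum_j2^{-2|j|/3}\lesssim\varepsilon$. The shortfall of a minimum is at most the sum of the shortfalls of its terms. □

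### A.2 Overestimation (Lemma 2)

Call the rounds counted by $M(x)$ *bad*. With $Q$ as above, $1\le x^{-2}\le Q\le1/(\varepsilon x)$.

**Step 1: the estimator.** Fix an arm $i$ and a block with first round $s$. Define
$$G=\{0\}\cup\{n\ge1:\bar\xi_n+(\varepsilon n^2)^{-1/3}>x\}.$$
By (2) and (3), a bad pull of $i$ in this block has $n_{i,t}\in G$. For $n\ge3Q$ the bonus is at most $x/2$, so $\mathbb P(n\in G)\le e^{-nx^2/8}$. Thus
$$\mathbb E|G|\lesssim Q,\qquad \mathbb E\sum_{n\in G}n\lesssim Q^2 .$$
Summing over the $BK$ arm–block pairs gives $\mathbb EM(x)\lesssim BKQ$, which is the first bound.

**Step 2: the stored prediction.** Let $Z=1+N_{i,s}e_{i,s}^2/C_p$. Then $\mathbb EZ\le2$, and $Z$ is independent of $G$. Since $|e|\le\varepsilon+e^2/\varepsilon$, for $N_{i,s}\ge1$ we have
$$P_{i,s}-\mu_{i,s}\le\varepsilon+\frac{C_pZ}{\varepsilon N_{i,s}}.$$
By (2) and (3), a bad pull requires the left side to exceed $x\ge2\varepsilon$. It therefore requires $Z>N_{i,s}\varepsilon x/(2C_p)$.

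**Step 3: counting.** Fix $h\ge1$. Every bad pull is of at least one of three types.

- If $N_{i,s}<h$ and $n_{i,t}<h$, then $N_{i,t}<2h$. By (4) there are at most $8TKh/W$ such pulls in total.
- Bad pulls with $n_{i,t}\ge h$ number at most $h^{-1}\sum_{n\in G}n$ per pair. This has mean $\lesssim Q^2/h$.
- Bad pulls with $N_{i,s}\ge h$ number at most $|G|\,\mathbf 1\{Z>h\varepsilon x/(2C_p)\}$ per pair. By independence and Markov's inequality, this has mean $\lesssim QC_p/(h\varepsilon x)$.

Since $Q\le C_p/(\varepsilon x)$, we obtain
$$\mathbb EM(x)\lesssim\frac{TKh}W+\frac{BKQC_p}{h\varepsilon x}.$$
For $0<h<1$ this inequality already follows from Step 1. Minimizing over $h>0$ gives $\mathbb EM(x)\lesssim\varepsilon_p\sqrt{TBQ/(\varepsilon x)}$, which is the second bound. □

### A.3 Upper Bound in Theorem 1

The claim is trivial if $\varepsilon=1$, so assume $\varepsilon<1$. Let $i_t^*$ be a best arm in round $t$; it is not random. The regret in that round is at most $(\mu_{i_t^*,t}-\mathrm{SCORE}_{i_t^*,t})_++X_t$. By Lemma 1, it remains to show $\mathbb E\sum_tX_t\lesssim T\varepsilon$.

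Put $\tau=2\eta^4/\varepsilon^3\ge2\varepsilon$. Then
$$X_t\le(2D_t-\tau)_++(X_t-2D_t-\tau)_++\min\{X_t,2\tau\}.$$

**First term.** Its sum is at most
$$\int_0^\infty(4\eta\sqrt{T/t}-\tau)_+\,dt=16\eta^2T/\tau\le8T\varepsilon.$$

**Second term.** Its sum is $\int_\tau^\infty M(x)\,dx$, and $M(x)=0$ for $x>1$. Since $\eta\le1\le C$, we have $B\le2(C/\eta)^{1/d}=2T\eta^2/k(\eta)$. By Lemma 2, the expected sum is
$$\lesssim\min\Big\{\frac{BK}{\sqrt{\varepsilon\tau}},\ \frac{\varepsilon_p\sqrt{TB}}{\varepsilon^{3/4}\tau^{1/4}}\Big\}\lesssim T\min\Big\{\frac{K\varepsilon}{k(\eta)},\ \frac{\varepsilon_p}{\sqrt{k(\eta)}}\Big\}.$$
By (1), the last minimum is at most $\varepsilon$ in each of the three possible cases: $\eta=\varepsilon=\varepsilon_e$, or $\eta=\varepsilon=\varepsilon_u$, or $\eta=\delta$ with $\varepsilon\ge\varepsilon_p$.

**Third term.** If $\varepsilon_p>\delta$, then $\tau=2\varepsilon$ and the sum is at most $4T\varepsilon$.

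Otherwise put $\gamma=KC_p/\varepsilon\ge1$. Using $\mathrm{SCORE}_{i,t}\le\min\{1,P_{i,t}\}$ and $|e|\le\gamma/N+Ne^2/\gamma$, we get
$$\min\{X_t,2\tau\}\le2\min\Big\{1,\tau,\frac\gamma{N_{I_t,t}}\Big\}+\frac1\gamma\sum_iN_{i,t}e_{i,t}^2 .$$
The last term has mean at most $\varepsilon$. Applying (4) with $h=\gamma/x$ for $x\le1$,
$$\sum_t\min\Big\{1,\tau,\frac\gamma{N_{I_t,t}}\Big\}\le T\varepsilon+\int_\varepsilon^\tau\frac{4TK\gamma}{Wx}\,dx=T\varepsilon+\frac{4T\varepsilon_p^2}\varepsilon\log\frac{2\delta^4}{\varepsilon^4}.$$
The logarithm is at most $4(1+\log(\delta/\varepsilon_p))=4\varepsilon^2/\varepsilon_p^2$. So this sum is at most $17T\varepsilon$. □

### A.4 Decoy Arms (Lemma 3)

**Common tools.** For $0<x\le1$ let $L=L(x)=\lceil T(x/C)^{1/d}\rceil\le T$. Since $\min\{1,y\}\le y^d$, Definition 1 holds whenever
$$|\mu_{i,t}-\mu_{i,s}|\le x\min\{1,|t-s|/L\}. \tag{5}$$

On a block of $L$ rounds define the tent $\phi_u=\min\{u,L+1-u\}/L$ for $u=1,\dots,L$. It satisfies $\phi_u\le1$ and $\Phi:=\sum_u\phi_u\ge L/4$. Also, $\phi_u\ge1/4$ on at least half of the block.

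When the horizon is cut into such blocks, the complete blocks cover at least $T/2$ rounds. Leftover rounds carry no tent. We draw the means at random and check both hypotheses for every realization, so a lower bound on the average regret suffices.

**Step 1: construction.** Put
$$x=\min\{1,\varepsilon_p,\varepsilon_u,\varepsilon_e\},\qquad q=\min\Big\{1,\frac{\varepsilon_p^2}{Kx^2}\Big\},\qquad a=\frac x{20},\qquad h=\frac1{2a^2},$$
and $L=L(x)$. By (1), $qK\ge\max\{1,k(x)\}$. Hence $Lx^2\le k(x)+1\le2qK$.

In each block an independent uniform arm $J$ has mean $\frac12+a\phi$, and all others have mean $\frac12$. This satisfies (5).

Call arm $i$ *light* if $N_{i,s}\le4W/K$ at the block's first round $s$. In each block the predictor tosses an independent Bernoulli$(q)$ coin for every arm. Let $S$ be the set of light arms that equal $J$ or whose coin shows 1. For an arm of $S$ with fewer than $h$ pulls so far in the block, the prediction is $\frac12+a\phi$. All other predictions are exact.

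For fixed means, an error on arm $i$ requires its coin to show 1 and $N_{i,t}\le4W/K+h$. Thus
$$\mathbb E[N_{i,t}e_{i,t}^2]\le qa^2(4W/K+h)\le C_p/100+1/2\le C_p,$$
and Assumption 1 holds.

**Step 2: $S$ is often large.** Condition on everything before the block. More than $3K/4$ arms are light, so there are at least $K/2+1$ light arms. Given that $J$ is light, $|S|-1$ is binomial with mean $m\ge qK/2\ge1/2$. By the Paley–Zygmund inequality, it exceeds $m/2$ with probability at least $m^2/(4(m^2+m))\ge1/12$.

So with probability at least $1/16$, we have $J\in S$ and $n:=|S|\ge\max\{2,qK/4\}$. Condition on this event and on $S$. By symmetry, $J$ is uniform on $S$. Moreover, $La^2\le n/50$.

**Step 3: change of measure.** Let $T_j$ count the pulls of $j\in S$ in the block. Consider three laws for the block:

- $\mathbb P_j$ is the law given $J=j$.
- $\mathbb P_0$ has all means equal to $\frac12$, with the same set $S$.
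- $\mathbb P'_j$ has the means of $\mathbb P_j$ and the prediction rule of $\mathbb P_0$.

The laws $\mathbb P_j$ and $\mathbb P_j'$ agree on $\{T_j<h\}$. By the chain rule, $\mathrm{KL}(\mathbb P_0,\mathbb P'_j)\le a^2\mathbb E_0T_j/2$.

Under $\mathbb P_j$ the block's regret is $aF_j$, where $F_j=\sum_u\phi_u\mathbf 1\{I_u\ne j\}\in[0,\Phi]$. Pinsker's inequality, applied to $F_j\mathbf 1\{T_j<h\}$, and Markov's inequality give
$$\mathbb E_jF_j\ge\mathbb E_0F_j-\Phi\,\frac{\mathbb E_0T_j}h-\Phi\,\frac a2\sqrt{\mathbb E_0T_j}.$$
Averaging over $j\in S$ and using $\sum_jT_j\le L$,
$$\frac1n\sum_{j\in S}\mathbb E_jF_j\ge\Phi\Big(1-\frac1n-\frac{2La^2}n-\frac12\sqrt{\frac{La^2}n}\Big)\ge\frac\Phi3 .$$
Each complete block thus has expected regret $\gtrsim Lx$. Summing over blocks proves the lemma. □

### A.5 Decoys at Many Scales (Lemma 4)

**Step 1: construction.** Put $r=\delta/\varepsilon_p$, $H=\lfloor\frac12\log_2r\rfloor$ and $L=L(\delta)\le2/\delta^2$. For $j=1,\dots,H$ define
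$$x=\frac{\varepsilon_p\sqrt H}{70},\qquad\Delta_j=\frac{2^{-j}\delta}{20},\qquad q_j=\frac x{K\Delta_j},\qquad h_j=\frac{C_p}{288\,q_j\Delta_j^2}.$$
For large $r_0$ we have $H\ge1$ and $Kq_j\le\sqrt{H/r}\le1/4$. Also $W\ge4/\varepsilon_p^2\ge2r^2L\ge HL$.

An *active period* consists of $H$ stages, each with $\lfloor W/(HL)\rfloor$ blocks. Its length lies in $[W/2,W]$. Starting from round 1, alternate active periods with idle periods of $W+L$ rounds. At least $T/(4W)$ active periods are completed.

Define a gap $g_t$ that falls linearly from $2\Delta_j$ to $\Delta_j$ during stage $j$. In an idle period it returns linearly to $2\Delta_1$ over $L$ rounds and then stays there. Arm 1 has mean $\frac12$, and every other arm has mean $\frac12-g_t$. In each block of stage $j$, each arm $i\ge2$ is independently *raised* with probability $q_j$, which adds $12\Delta_j\phi$ to its mean. The means lie in $[0,1]$ and satisfy (5) with $\delta$ in place of $x$.

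In such a block, call an arm $i\ge2$ light if $N_{i,s}\le h_j$ at the first round. The predictor tosses an independent Bernoulli$(q_j)$ coin for each $i\ge2$. It reports the raised mean for a light arm whose coin shows 1, and is otherwise exact. For fixed means,
$$\mathbb E[N_{i,t}e_{i,t}^2]\le q_j(h_j+L)\,144\Delta_j^2\le C_p/2+0.18\le C_p .$$

**Step 2: light arms cause regret.** Condition on everything before a block of stage $j$, and fix a light arm $i$. Consider two events:

- Arm $i$ is the only raised arm, and no coin shows 1.
- No arm is raised, and only the coin of $i$ shows 1.

Each has probability $q_j(1-q_j)^{2K-3}\ge q_j/2$. They produce identical predictions. The divergence between their laws is at most $72L\Delta_j^2\le0.09$, so their total variation distance is below $1/2$.

When $\phi_u\ge1/4$, avoiding $i$ costs at least $\Delta_j$ on the first event, and pulling $i$ costs at least $\Delta_j$ on the second. The two conditional regrets therefore sum to at least $L\Delta_j/4$.

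These events are disjoint for different $i$. Let $f$ be the fraction of arms $2,\dots,K$ that are not light. The conditional regret of the block is then at least
$$(K-1)(1-f)\,q_jL\Delta_j/8\ \ge\ (1-f)\,Lx/16. \tag{6}$$

**Step 3: training causes regret.** A *cycle* is a complete active period together with the $W$ rounds before it, if there are any. Cycles are disjoint. Fix one, and let $R$ be its expected regret. Let $\Lambda_j$ count its pulls of arms $2,\dots,K$ up to the end of stage $j$. In every block of stage $j$,
$$f\le\frac{\Lambda_j}{(K-1)h_j}\le\frac{576\,x\,\Delta_j\Lambda_j}{W\varepsilon_p^2}.$$

Assign the cycle's idle rounds to stage 1. A pull of an arm $i\ge2$ in stage $j$ adds at most $2\Delta_j$ to $\sum_l\Delta_l\Lambda_l$. It costs at least $\Delta_j$ unless the arm is raised. The expected sum of $\Delta_j$ over all raised arm–round pairs in the cycle is at most $Wx$. Hence
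$$\mathbb E\sum_j\Delta_j\Lambda_j\le2(R+Wx).$$

If $R\le Wx$, the average of $\mathbb Ef$ over the cycle's blocks is at most $2304x^2/(H\varepsilon_p^2)<1/2$. Then (6) gives $R\ge Wx/64$. So $R\ge Wx/64$ in every case. Summing over cycles gives regret at least $Tx/256$. □

### A.6 Unknown Drift Exponent (Theorem 2)

Put
$$x=T^{-1/3+2\beta},\qquad g=10^{-3}xT^{-\beta/2},\qquad a=8g,\qquad h=C_p/a^2,$$
and $L=L(x)\le1+Tx^{1/d}$. The choice of $\beta$ gives $Lx^3T^{2/3}\le2$. Also $C_p=xT^{2/3}$ and $h\asymp T^{1-\beta}$. Let $T_2$ be the total number of pulls of arm 2.

**Step 1: the stationary instance.** Let $\mathbb P_0$ have means $(\frac12,\frac12-g)$ and an exact predictor. Suppose the policy's regret there is below $T^{2/3+\beta/2}$. Then $\mathbb E_0T_2\le T^{2/3+\beta/2}/g$, and Markov's inequality gives $\mathbb P_0(T_2\ge h)\le0.064$.

**Step 2: the drifting instances.** In each complete block, add $\zeta a\phi$ to the mean of arm 2, where $\zeta$ is an independent uniform sign. This satisfies (5). The predictor reports $(\frac12,\frac12-g)$ while $N_{2,t}<h$ and is exact afterwards. Thus $N_{i,t}e_{i,t}^2\le C_p$ surely.

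Let $\mathbb P_1$ be the resulting mixture law. Let $\mathbb P'$ be the same mixture with a predictor that never switches. Since $W=T$, these two laws agree on $\{T_2<h\}$.

**Step 3: the drift is undetectable.** We use the random-sign method of nonparametric testing (Ingster & Suslina, 2003), allowing for adaptive sampling. Let $\xi_u$ be the noise under $\mathbb P_0$. For each block define
$$Y=\sum_ua\phi_u\xi_u\mathbf 1\{I_u=2\},\qquad V=\sum_ua^2\phi_u^2\mathbf 1\{I_u=2\}\le La^2 .$$
The likelihood ratio $d\mathbb P'/d\mathbb P_0$ is the product over blocks of $e^{-V/2}\cosh Y$.

Under $\mathbb P_0$ the increments of $Y$ are conditionally centered Gaussian. So the running values of $Y^2-V$ and $Y^4-6Y^2V+3V^2$ are martingales. The first gives $\mathbb E_0Y^2=\mathbb E_0V$. The second, with the Cauchy–Schwarz inequality, gives $\mathbb E_0Y^4\le36\,\mathbb E_0V^2$. Since $\log\cosh y\ge y^2/2-y^4/12$,
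$$\mathrm{KL}(\mathbb P_0,\mathbb P')\le3\sum_{\text{blocks}}\mathbb E_0V^2\le3La^4\,\mathbb E_0T_2\lesssim Lx^3T^{2/3-\beta}\longrightarrow0 .$$
By Pinsker's inequality, $\mathbb P_1(T_2\ge h)=\mathbb P'(T_2\ge h)\le0.064+o(1)$. As $h=o(T)$, we obtain $\mathbb E_1T_2\le T/10$ for large $T$.

**Step 4: regret.** Arm 2 is better by at least $g$ whenever $\zeta=1$ and $\phi_u\ge1/4$. The expected number of such rounds is at least $T/8$. The regret under $\mathbb P_1$ is therefore at least
$$g\,(T/8-T/10)\gtrsim T^{2/3+3\beta/2}.$$
Some choice of signs attains this bound. □
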